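# Counting Groups of Particles: A Short Proof of the Throughput Formula for a Channel Subject to Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel that clogs when it is overcrowded can deliver fewer particles when it is fed faster. Page, Resing, Viot and Talbot described this effect with a Markov model in which particles arrive with intensity $\lambda$, leave independently at rate $\mu$, and form a blockage, flushed at rate $\mu^*$, as soon as $N$ of them are present. Their main result is a formula for the steady state throughput. We prove it, for every $N$ and all positive rates, from one observation: groups of $k$ particles are formed as often as they are broken up. The resulting equations telescope to the formula, so neither the stationary distribution nor a first passage time has to be calculated. For $N=2$, completing a square gives the optimal intensity and the condition $\mu^*/\mu<1/4$ for its existence. We show that the corresponding threshold is $(N-1)/(2N)$ for $2\le N\le5$ and is strictly larger than this for $N\ge6$.

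We also shorten the analysis of two time-dependent problems for an initially empty channel with $N=2$: the transient throughput when $\mu^*<\mu$, and the moments of the output when the transit time is constant and the blockage is permanent.

**Keywords:** exact results; blockage; binomial moments

## 1. Introduction

Filters, pores and roads can hold only a limited number of objects at once. Feeding such a system faster supplies more objects but also interrupts the flow more often, and the competition between these effects may select an optimal input.

Gabrielli, Talbot and Viot [1, 2] studied a channel with constant transit time that closes permanently when two particles meet in it, and Barré, Talbot and Viot [3] allowed it to reopen. Page, Resing, Viot and Talbot [4] replaced the constant times by exponential ones and obtained the steady state throughput for an arbitrary capacity $N$. Their derivation takes the stationary distribution of a circular Markov chain from Adan and Resing [5] and then normalizes it. One can instead use a renewal argument [3, 6] together with the mean time to blockage, which is supplied by the theory of birth and death processes [7–9]. Both routes first solve a larger problem and then extract the throughput from its solution (see the Appendix).

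Queueing theory offers another tool, the method of binomial moments, used extensively by Takács [10, 11] for telephone traffic. The method is classical, but we are not aware of an earlier application to this model. It suits the model because the binomial moments of the open states are, up to a factor $\lambda$, fluxes, and the first of these fluxes is the throughput itself.

Here we use this fact to give a short, self-contained proof of the throughput formula for all $N$. The whole proof consists of Eqs. (2)–(5). We then determine (i) the optimal intensity for $N=2$; (ii) when the transient throughput overshoots, for $N=2$, $\mu^*<\mu$ and an initially empty channel; and (iii) when an optimal intensity exists for any $N\ge2$. Finally we treat the irreversible model with $N=2$ without differential equations or transforms.

## 2. Markov Model of Reversible Blockage

Fix an integer $N\ge1$ and rates $\lambda,\mu,\mu^*>0$. The state $n\in\{0,\dots,N\}$ is the number of particles in the channel. In an open state, $n<N$, a particle enters at rate $\lambda$ and each particle present leaves at rate $\mu$. In the blocked state, $n=N$, the only transition is a flush, which occurs at rate $\mu^*$ and removes all $N$ particles. The chain is finite and irreducible, so it has a unique stationary distribution $(\pi_n)$. The steady state throughput is the mean rate at which particles leave,

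$$
j_N=\mu\sum_{n<N}n\,\pi_n+N\mu^*\pi_N . \tag{1}
$$

We write $x=\mu/\lambda$ and $r=\mu^*/\mu$.

**Steady State Throughput.** Call any set of $k$ particles that are in the channel together a *$k$-group*. A particle that joins $n$ others forms $\binom n{k-1}$ new $k$-groups. Thus $k$-groups are formed at the mean rate

$$
J_k=\lambda\sum_{n<N}\binom n{k-1}\pi_n . \tag{2}
$$

In particular $J_1=\lambda(1-\pi_N)$ and $J_{N+1}=0$.

In an open channel each $k$-group breaks up at rate $k\mu$, which gives a mean loss rate $k\mu\sum_{n<N}\binom nk\pi_n=kxJ_{k+1}$. A flush breaks up $\binom Nk$ groups. The mean number of $k$-groups is constant in the steady state, so

$$
J_k=kx\,J_{k+1}+\binom Nk\mu^*\pi_N ,\qquad 1\le k\le N. \tag{3}
$$

For $k=1$ the right-hand side is Eq. (1), so $J_1=j_N$. Multiply Eq. (3) by $(k-1)!\,x^{k-1}$ and sum over $k$. All of $J_2,\dots,J_N$ cancel, leaving

$$
j_N=\mu^*\pi_N\,A_N(x),\qquad A_N(x)=\sum_{k=1}^N\binom Nk(k-1)!\,x^{k-1}. \tag{4}
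$$

The channel is therefore open with probability $j_N/\lambda$ and blocked with probability $j_N/(\mu^*A_N)$. These add up to one, so for every $N\ge1$ and all positive rates

$$
\boxed{\ \frac1{j_N}=\frac1\lambda+\frac1{\mu^*A_N(\mu/\lambda)}\ } \tag{5}
$$

This completes the proof. Since $\binom Nk(k-1)!=N!/[k\,(N-k)!]$, Eq. (5) is exactly Eq. (8) of [4].

In terms of the generator $Q$, the balance (3) is the identity $\sum_n\pi_n(Qf)(n)=0$ for $f(n)=\binom nk$. Indeed $(Qf)(n)=\lambda\binom n{k-1}-k\mu\binom nk$ for $n<N$, and $(Qf)(N)=-\mu^*\binom Nk$.

**Limiting Behavior.** Equations (4) and (5) give $\pi_N=\lambda/(\lambda+\mu^*A_N)$. The polynomial $A_N$ has constant term $N$ and leading term $(N-1)!\,x^{N-1}$. Hence $j_N\to N\mu^*$ as $\lambda\to\infty$, while for $\lambda\to0$

$$
j_N=\lambda(1-\pi_N)=\lambda-\frac{\lambda^{N+1}}{(N-1)!\,\mu^{N-1}\mu^*}+O(\lambda^{N+2}). \tag{6}
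$$

**Mean Time to Blockage.** Let $\nu$ be the mean time that an empty channel takes to block. Open and blocked periods alternate, with means $\nu$ and $1/\mu^*$, so $\pi_N=1/(1+\mu^*\nu)$. It follows that $\nu=A_N/\lambda$. The quantity that the renewal route needs as an input is obtained here as a by-product.

### 2.1. $N=2$

**Steady State Behavior.** Put $y=A_2(x)=2+x$, which decreases from $\infty$ to $2$ as $\lambda$ increases from $0$ to $\infty$. Equation (5) reads

$$
\frac\mu{j_2}=y-2+\frac1{ry}=\frac2{\sqrt r}-2+\frac{(y-r^{-1/2})^2}{y}. \tag{7}
$$

The square can vanish precisely when $r^{-1/2}>2$. So for $r<1/4$ the throughput has a unique maximum, with

$$
\lambda_{\max}=\frac{\mu\sqrt r}{1-2\sqrt r},\qquad j_{\max}=\frac{\mu\sqrt r}{2(1-\sqrt r)}. \tag{8}
$$

For $r\ge1/4$ the last term of Eq. (7) is the product of $y-r^{-1/2}$ and $1-r^{-1/2}/y$, both positive and increasing for $y>2$. The throughput then increases strictly with $\lambda$ and has no maximum.

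**Kinetic Behavior.** As in [4], suppose that $r<1$ and that the channel starts empty. Choose the unit of time so that $\mu=1$, and put $w=1+2\lambda$. The throughput at time $t$ is $j(t)=\pi_1(t)+2r\pi_2(t)$, where $\pi_n(t)$ is the probability of state $n$ at that time.

From the trace and the principal $2\times2$ minors of $Q$, its nonzero eigenvalues $-p$ and $-q$ satisfy

$$
p+q=w+r,\qquad pq=\lambda^2+rw. \tag{9}
$$

Since $(q-p)^2=(1-r)(1-r+4\lambda)>0$, we may take $0<p<q$. The derivative $j'(t)$ is then a linear combination of $e^{-pt}$ and $e^{-qt}$. Its initial value is $\lambda$, and its integral over $(0,\infty)$ is $j_2=\lambda rw/(pq)$ by Eq. (5). These two conditions fix the coefficients:

$$
j'(t)=\frac\lambda{q-p}\left[(q-rw)e^{-qt}-(p-rw)e^{-pt}\right]. \tag{10}
$$

The function $e^{pt}j'(t)$ goes monotonically from $\lambda$ to $\lambda(rw-p)/(q-p)$. Hence $j(t)$ increases for all time if $p\le rw$. If $p>rw$, it has a single maximum, at

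$$
t_{\max}=\frac1{q-p}\ln\frac{q-rw}{p-rw}. \tag{11}
$$

The second case occurs exactly when $p-rw$ and $q-rw$ have a positive sum and a positive product. By Eq. (9), the sum is $r+(1-2r)w$ and the product is $\frac\lambda2[(1-2r)^2w-1]$. For $r<1/2$ the sum is always positive. For $1/2\le r<1$, a positive product gives $(2r-1)w\ge(2r-1)^2w>1>r$, so the sum is negative. A maximum at finite time therefore exists if and only if

$$
r<\frac12\left(1-\frac1{\sqrt{1+2\lambda}}\right), \tag{12}
$$

which is the boundary found in [4].

### 2.2. $N\ge3$

For $N=3$ the threshold $r=1/3$ is stated in [4]. Equation (5) lets us treat all $N\ge2$ together.

Write $a_k=\binom Nk(k-1)!$. Then $a_1=N$ and $a_{k+1}=Nc_ka_k$, where

$$
c_k=\frac{k(N-k)}{N(k+1)},\qquad c_k-c_1=\frac{(k-1)(N-2k-1)}{2N(k+1)}. \tag{13}
$$

Subtracting from Eq. (5) its limit at large intensity gives

$$
\frac1{j_N}-\frac1{N\mu^*}=\frac{x}{\mu^*}\,[\,r-R(x)\,],\qquad
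R(x)=\frac{A_N-N}{NxA_N}=\frac{\sum_{k=1}^Nc_ka_kx^{k-1}}{\sum_{k=1}^Na_kx^{k-1}}. \tag{14}
$$

The throughput is continuous in $\lambda$, with limits $0$ and $N\mu^*$ at the two ends of $(0,\infty)$. It thus has a global maximum at finite intensity if and only if $j_N\ge N\mu^*$ somewhere, that is, if and only if $r\le R(x)$ for some $x>0$.

Now $R(x)$ is an average of $c_1,\dots,c_N$ with positive weights. It tends to $c_1=(N-1)/(2N)$ as $x\to0$ and to $c_N=0$ as $x\to\infty$.

For $2\le N\le5$, Eq. (13) gives $c_k\le c_1$ for all $k$, with strict inequality at $k=N$. Hence $R(x)<c_1$ for all $x>0$, and a global maximum exists if and only if

$$
r<\frac{N-1}{2N}. \tag{15}
$$

The thresholds for $N=2,3,4,5$ are $1/4$, $1/3$, $3/8$ and $2/5$.

For $N\ge6$ we have $c_2>c_1$, so $R(x)=c_1+(c_2-c_1)a_2x/N+O(x^2)$ exceeds $c_1$ for small $x>0$. Consequently $R$ attains its largest value $r_c$ at some $x>0$, and a global maximum of the throughput exists if and only if $r\le r_c$. Since every $c_k<1$,

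$$
\frac{N-1}{2N}<r_c=\max_{x>0}R(x)<1 . \tag{16}
$$

For a variant of the model with a constant total exit rate, a threshold was read off in [12] from the first correction to the large intensity limit. In the present model that correction detects only the sign of $r-c_1$, so it gives the correct threshold exactly when $2\le N\le5$.

### 2.3. Comparison with Constant Transit and Blockage Times

For completeness we recall the renewal argument [3, 6] that gives the steady state mapping of [4]. Let $N=2$, with Poisson arrivals, a constant transit time $\tau$ and a constant blockage time $\tau_b$.

After a flush, the channel blocks at the first gap between two entering particles that is shorter than $\tau$. The mean number admitted per cycle is therefore

$$
A=1+\frac1{1-e^{-\lambda\tau}}=2+\frac1{e^{\lambda\tau}-1}. \tag{17}
$$

By Wald's identity the open period has mean $A/\lambda$, so the long-run throughput is $A/(A/\lambda+\tau_b)$. This agrees with Eq. (5) for $N=2$ when $\mu^*=1/\tau_b$ and $\mu=\lambda/(e^{\lambda\tau}-1)$.

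## 3. Irreversible Blockage with a Finite Stopping Time

In the model of [1], a Poisson stream of intensity $\lambda$ enters an initially empty channel with transit time $1$. The channel closes for good if it ever holds two particles. Let $m$ be the number of particles that have left by a fixed time $t_s>1$. In [4] the second moment of $m$ is found from delay differential equations, a generating function and a Laplace inversion. The whole distribution can be read off from the gaps between arrivals.

Arrivals after $t_s$ do not affect $m$, so we may leave the source running. Let $E_1$ be the first arrival time and $E_2,E_3,\dots$ the subsequent gaps. For $k\ge1$, we have $m\ge k$ exactly when

$$
E_2,\dots,E_{k+1}>1\qquad\text{and}\qquad E_1+\dots+E_k+1\le t_s , \tag{18}
$$

up to events of probability zero. The first condition has probability $e^{-k\lambda}$. Given that it holds, $E_1,E_2-1,\dots,E_k-1$ are independent exponential variables of rate $\lambda$, by lack of memory. The second condition says that their sum is at most $t_s-k$. Hence

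$$
P(m\ge k)=e^{-k\lambda}\,\frac{\gamma\big(k,\lambda(t_s-k)\big)}{(k-1)!},\qquad 1\le k<t_s, \tag{19}
$$

where $\gamma(k,z)=\int_0^zu^{k-1}e^{-u}\,du$, and $P(m\ge k)=0$ for $k\ge t_s$. Letting $t_s\to\infty$ recovers the geometric law of the total output [1]. For every integer $\ell\ge1$, Eq. (19) gives

$$
\langle m^\ell\rangle=\sum_{1\le k<t_s}\left[k^\ell-(k-1)^\ell\right]e^{-k\lambda}\,\frac{\gamma\big(k,\lambda(t_s-k)\big)}{(k-1)!}. \tag{20}
$$

Each term of this finite sum is positive and continuous in $\lambda$, and vanishes as $\lambda\to0$ and as $\lambda\to\infty$. Every moment is therefore maximized at a finite, positive intensity. The same holds for the variance, which is continuous, at most $\langle m^2\rangle$, and positive because $0<P(m\ge1)<1$.

## 4. Conclusion

We have derived the steady state throughput of the circular Markov model, for every capacity and all positive rates, by balancing the formation and break-up of groups of particles. Conservation of particles is the first of these balances, and a weighted sum of all of them gives the formula.

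Written for the reciprocal of the throughput, the formula reduces the optimization for $N=2$ to completing a square. For general $N\ge2$ it reduces the existence of an optimum to a bound on a weighted average, which shows that the threshold $(N-1)/(2N)$ holds up to $N=5$ and fails from $N=6$ on. For the irreversible model with $N=2$ and constant transit time, one event gives all moments of the output. We have not addressed the numerical observations of [4], such as the transient behavior for $N=3$ or the position of the maximum of the variance.

## 5. Appendix: Comparison with Earlier Derivations

Nothing in this appendix is used above. It sets out the steps that the earlier routes require once their citations are unfolded.

**Stationary Distribution.** The route of [4, 5] is elementary, and in its most economical form has four steps.

1. Balance the probability flow across each cut of the chain. This gives $\lambda\pi_n=(n+1)\mu\pi_{n+1}+\mu^*\pi_N$ for $n\le N-2$, and $\lambda\pi_{N-1}=\mu^*\pi_N$.
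2. Solve for every open state:
$$
\pi_n=\frac{\mu^*\pi_N}\lambda\sum_{i=0}^{N-1-n}\frac{(n+i)!}{n!}\,x^i .
$$
3. Sum over $n$, exchange the two summations, and evaluate the inner one using $\sum_{n=0}^{N-1-i}\binom{n+i}i=\binom N{i+1}$.
4. Use conservation of particles to pass from $\pi_N$ to $j_N$.

In Section 2, Eq. (3) takes the place of the first step and contains the fourth as its case $k=1$. Only the single unknown $J_1$ is solved for, and the third step disappears. The coefficient $\binom Nk$ is present from the start, as the number of $k$-groups in a blockage.

**First Passage Time.** The renewal route [6] needs the mean time $\nu$ to blockage. The hitting time formula for birth and death chains [7] gives it as the double sum

$$
\nu=\frac1\lambda\sum_{n=0}^{N-1}\sum_{i=0}^n\frac{n!}{i!}\,x^{n-i},
$$

which must again be rearranged and collapsed. Alternatively, one can solve a three-term recurrence for the Laplace transform of the time to blockage in terms of Charlier polynomials [8, 9], and differentiate at the origin. The proof of Eq. (5) uses no renewal theorem, transform or double sum.

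## References

[1] Gabrielli A, Talbot J and Viot P 2013 Non-Markovian models of blocking in concurrent and countercurrent flows *Phys. Rev. Lett.* **110** 170601

[2] Talbot J, Gabrielli A and Viot P 2015 *J. Stat. Mech.* P01027

[3] Barré C, Talbot J and Viot P 2013 *EPL* **104** 60005

[4] Page G, Resing J, Viot P and Talbot J 2018 Optimizing the throughput of particulate streams subject to blocking, arXiv:1803.04406

[5] Adan I and Resing J 1997 *Math. Scientist* **22** 27; Adan I and Resing J 2002 *Queueing Theory* (Eindhoven University of Technology)

[6] Barré C, Page G, Talbot J and Viot P 2019 Recurrence dynamics of particulate transport with reversible blockage: from a single channel to a bundle of coupled channels, arXiv:1902.01725

[7] Cohen J W 1982 *The Single Server Queue* (Amsterdam: North-Holland)

[8] Karlin S and McGregor J 1958 Many server queueing processes with Poisson input and exponential service times *Pacific J. Math.* **8** 87

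[9] Knessl C and van Leeuwaarden J S H 2014 Transient analysis of the Erlang A model, arXiv:1412.2982

[10] Takács L 1962 *Introduction to the Theory of Queues* (New York: Oxford University Press)

[11] Takács L 1980 Queues with infinitely many servers *RAIRO Recherche Opérationnelle* **14** 109

[12] Barré C, Page G, Talbot J and Viot P 2018 Stochastic models of multi-channel particulate transport with blockage, arXiv:1803.09629
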